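# Heavily Trimmed Clustering of Gaussian Mixtures: Exact Solutions, Uniqueness, and the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimming is a standard device in cluster analysis, and as much as 90% of the data has been trimmed in whole-brain imaging. We determine what trimmed criteria then estimate. A sharp inequality shows that the trimmed classification likelihood (TCLUST) never splits a Gaussian distribution, whatever the dimension, the trimming level, or the number of available clusters. For well-separated Gaussian mixtures, we prove the uniqueness of the population solution, which existing consistency theory assumes, and we find the exact trimming level at which each component is lost. A single unpenalized fit returns the number of surviving components, also under spatial dependence and contamination. In contrast, trimmed $k$-means in high dimension $d$ loses a component once the ratio of the mixing weights falls below a sharp threshold of order $d^{-1/2}$, however large the separation.

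# 1 Introduction

Calcium imaging of a whole brain yields one time series for each of millions of spatially correlated voxels. In [1], such series were reduced to $d=100$ B-spline coefficients, modeled by a Gaussian mixture model (GMM), and clustered by the trimmed $k$-means method of [2]. For speed, the trimming level was set to $\alpha=0.9$. The number of clusters was chosen by penalizing 49 separate fits, which took over 80 hours.

Two questions arise from that analysis. The first is whether a criterion that discards most of the data still targets the mixture components, rather than pieces of the densest one. The second is whether its population maximizer is unique, as the consistency result [1, Prop. 3] assumes.

In [3], trimmed $k$-means was extended to the TCLUST criterion, which also estimates weights and covariance matrices. Consistency was again proved under a uniqueness assumption. With one cluster, TCLUST reduces to the minimum covariance determinant problem, which was solved for unimodal elliptical distributions in [4]. With several clusters, uniqueness for well-separated Gaussian components was recently described in [5, Sec. 2.2] as plausible but "highly challenging" to prove.

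The use of a weighted classification likelihood to leave superfluous clusters empty goes back at least to [6] and [7]. In [8], it was proposed as a heuristic that $k$ be chosen where the TCLUST optimum stops increasing. In [9, Cor. 1], Gibbs' inequality was used to show that extra clusters gain nothing on a single Gaussian when $\alpha=0$. For $\alpha>0$, that argument leaves a remainder term [9, Prop. 2], and the true parameters are no longer optimal [9, Remark 3]. To our knowledge, even the case of two clusters fitted to one trimmed Gaussian has remained open.

In this article, we solve that problem for all $d$, $k$, and $\alpha$ (Theorem 1). The proof compares volumes of level sets and then applies Prékopa's theorem [10] in one dimension. We deduce uniqueness for well-separated GMMs when the eigenvalue constraint does not bind, together with the exact critical trimming levels (Theorem 2). We then show that one fit finds the number of clusters (Theorem 3). Lastly, we locate the threshold at which trimmed $k$-means fails (Theorem 4).

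Section 2 contains the model and the results for TCLUST. Section 3 treats trimmed $k$-means, Section 4 evaluates the thresholds in the setting of [1], and Section 5 concludes. The theorems are proved in the Appendix.

# 2 Statistical Model

Let $\phi_d(\cdot;\mu,V)$ be the Gaussian density on $\mathbb R^d$. Under a common sampling design, the B-spline coefficients of a voxel follow a GMM [1, Remark 2]. We also allow a background density $f_0$, and consider

$$f(x)=\sum_{c=1}^g\pi_c\phi_d(x;\mu_c,V_c)+\pi_0f_0(x),\tag{1}$$

where $\pi_1,\dots,\pi_g>0$, $\pi_0\ge0$, and the weights sum to one. We call (1) *$\varepsilon$-separated* if $\|\mu_c-\mu_{c'}\|\ge1/\varepsilon$ for $c\ne c'$, and $f_0$ is continuous and bounded by $\varepsilon$. The *prominence* of component $c$ is

$$p_c=\pi_c(\det V_c)^{-1/2}.$$

Throughout, $\alpha\in(0,1)$, $h=1-\alpha$, $a=d/2$, and $\delta_c(x)=(x-\mu_c)^TV_c^{-1}(x-\mu_c)$. Let $F_d$ be the $\chi^2_d$ distribution function, and let $t_\alpha=F_d^{-1}(h)$. For $t>0$, put

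$$\nu(t)=\frac{F_{d+2}(t)}{F_d(t)},\qquad \beta(t)=F_d(t)\,[2\pi\nu(t)]^{-a}\exp\left[-\frac{t}{2\nu(t)}\right].$$

Since $F_d(t)\sim(t/2)^a/\Gamma(a+1)$ as $t\to0$, the function $\beta$ extends continuously by

$$\beta(0)=(2\pi)^{-a}\,\frac{(a+1)^{a+1}e^{-(a+1)}}{\Gamma(a+2)}.$$

Lemma 2 in the Appendix shows that $\beta$ decreases strictly from $\beta(0)$ to $0$.

## 2.1 Parameter Estimation

Let $\Theta_k$ consist of the unordered lists $\theta$ of *at most* $k$ triples $(w_j,m_j,S_j)$, called clusters, where $w_j>0$, $\sum_jw_j=1$, $m_j\in\mathbb R^d$, and $S_j$ is positive definite. Thus labels are ignored and empty clusters are omitted. Let $\Theta_{k,\rho}$ be the subset on which the ratio of any two eigenvalues, taken over all the $S_j$, is at most $\rho$.

Write $D_\theta(x)=\max_j\log[w_j\phi_d(x;m_j,S_j)]$. The trimmed classification likelihood under a distribution $P$ is

$$L(\theta;P)=\max_{0\le z\le1,\ \int z\,dP=h}\int zD_\theta\,dP=\min_{\tau\in\mathbb R}\left\{h\tau+\int(D_\theta-\tau)_+\,dP\right\}.\tag{2}$$

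The second form is standard (cf. [11]). It follows from $z(D_\theta-\tau)\le(D_\theta-\tau)_+$, with equality when $z=1$ on $\{D_\theta>\tau\}$ and $z=0$ on $\{D_\theta<\tau\}$. We call a minimizing $\tau$ a *cutoff*. TCLUST maximizes $L$ over $\Theta_{k,\rho}$, with $P$ equal to the empirical distribution in applications.

Our first result is exact and needs no eigenvalue constraint.

**Theorem 1.** *Let $(\pi_c,\mu_c,V_c)$, $c=1,\dots,g$, have a common prominence $p$, where the $\pi_c$ are arbitrary positive numbers. Let $t>0$ be such that the ellipsoids $E_c=\{\delta_c<t\}$ are disjoint. Suppose that $P$ has a density $f$ with*

$$f=\pi_c\phi_d(\cdot;\mu_c,V_c)\ \text{ on each }E_c,\qquad f\le p(2\pi)^{-a}e^{-t/2}\ \text{ elsewhere},\tag{3}$$

*and that $h=P(\bigcup_cE_c)$. Then, for every $k\ge g$, the unique maximizer of $L(\cdot;P)$ over $\Theta_k$ consists of the $g$ clusters*

$$\big(\pi_cF_d(t)/h,\ \mu_c,\ \nu(t)V_c\big).$$

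*In particular, if $P=N(\mu,V)$, then for every $\alpha$ and every $k$ the unique maximizer is the single cluster $(1,\mu,\nu(t_\alpha)V)$.*

*Remark* 1. The last assertion gives a sharp inequality for Gaussian partitions. If disjoint sets have standard Gaussian measures $u_1,\dots,u_k>0$ summing to $h$, and conditional covariance matrices $\Sigma_1,\dots,\Sigma_k$, then

$$\sum_ju_j\log\frac{u_j}{\sqrt{\det\Sigma_j}}\le h\log\frac{h}{\nu(t_\alpha)^{d/2}}.$$

Equality holds for a single centered ball. The case $k=1$ is due to [4].

*Remark* 2. The population model of [9, Eqn. 7] has density proportional to $\max_c\pi_c\phi_d(\cdot;\mu_c,V_c)$. With equal prominences, it satisfies (3) whenever the $E_c$ are disjoint. Sufficiently heavy trimming therefore recovers its distinct means exactly, however close they are.

## 2.2 Clustering via TCLUST

We return to (1), with arbitrary prominences, and assume that $\alpha>\pi_0$. For $\eta>0$, put $t_c(\eta)=\beta^{-1}(\eta/p_c)$ if $\eta<p_c\beta(0)$, and $t_c(\eta)=0$ otherwise. By monotonicity, there is a unique $\eta$ such that

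$$\sum_{c=1}^g\pi_cF_d(t_c(\eta))=h.\tag{4}$$

Write $t_c$ for the resulting values, and say that component $c$ *survives* if $t_c>0$. Equivalently, $c$ survives if and only if

$$\alpha<\alpha_c:=1-\sum_{c':\,p_{c'}>p_c}\pi_{c'}F_d\!\left(\beta^{-1}\!\left(\frac{p_c}{p_{c'}}\,\beta(0)\right)\right).\tag{5}$$

Let $k_\alpha$ be the number of survivors. Let $\rho_\alpha$ be the ratio of the largest to the smallest eigenvalue among their matrices $\nu(t_c)V_c$.

**Theorem 2.** *Fix the weights and covariance matrices in (1), a level $\alpha\in(\pi_0,1)$, and a finite $\rho>\rho_\alpha$. There exists $\varepsilon>0$ such that, for every $\varepsilon$-separated $P$ and every $k\ge k_\alpha$, the criterion $L(\cdot;P)$ has a unique maximizer over $\Theta_{k,\rho}$. It has exactly $k_\alpha$ clusters, one for each survivor. As $\varepsilon\to0$, uniformly in $P$ and $k$,*

$$w_c\to\pi_cF_d(t_c)/h,\qquad m_c-\mu_c\to0,\qquad S_c\to\nu(t_c)V_c.\tag{6}$$

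*Remark* 3. The separation required does not depend on $k$. The optimal value is therefore exactly constant over all $k\ge k_\alpha$, and strictly smaller for $k<k_\alpha$. This is the property on which the heuristic of [8] relies.

*Remark* 4. By (4), the most prominent component has $t_c\ge t_\alpha$. Hence $c$ survives whenever

$$\frac{p_c}{\max_{c'}p_{c'}}>\frac{\beta(t_\alpha)}{\beta(0)}=\exp\left[-\frac d2+O(\sqrt d)\right].\tag{7}$$

The expansion is for fixed $\alpha$. It follows from $t_\alpha=d+O(\sqrt d)$, $\nu(t_\alpha)=1-O(d^{-1/2})$, and Stirling's formula.

## 2.3 Model Selection

In large samples, the superfluous clusters are exactly empty.

**Theorem 3.** *Let $P$, $\alpha$, and $\rho$ be as in Theorem 2, and fix $k\ge k_\alpha$. If $P_n\to P$ weakly, then for all large $n$, maximizers of $L(\cdot;P_n)$ over $\Theta_{k,\rho}$ exist and have exactly $k_\alpha$ clusters. They converge to the population maximizer. Moreover:*

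*(a) These conclusions hold almost surely for the empirical distributions, over growing cubes, of any stationary ergodic field on $\mathbb Z^3$ with marginal $P$.*

*(b) There is a $\delta>0$ such that the number of clusters in (a) is eventually $k_\alpha$ even if a fraction $\delta$ of the observations is replaced arbitrarily.*

*(c) For $n$ independent observations, the probability of a wrong number of clusters is exponentially small in $n$.*

*Remark* 5. Trimming is essential here. Take $\alpha=0$, $\rho>1$, $k\ge2$, and independent $N(0,I_d)$ data with $d\ge3$. Starting from the one-cluster fit, give the most remote observation its own cluster, with weight $1/n$ and the same covariance matrix. Its squared Mahalanobis distance was $R^2=2\log n+(d-2)\log\log n+O_P(1)$. The total log-likelihood thus increases by at least $R^2/2-\log n-1$, which diverges in probability.

# 3 Trimmed $k$-means

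Trimmed $k$-means chooses a set $C$ of at most $k$ centers to minimize

$$W(C;P)=\min_{0\le z\le 1,\ \int z\,dP=h}\int z\,\mathrm{dist}(\cdot,C)^2\,dP=\max_t\left\{ht-\int\big(t-\mathrm{dist}(\cdot,C)^2\big)_+dP\right\}.\tag{8}$$

Let $\zeta$ be the standard normal $h$-quantile, and put

$$K_\alpha=\frac{\sqrt2\,h}{\pi\,[\zeta h+\phi_1(\zeta;0,1)]}.$$

**Theorem 4.** *Fix $\alpha,\delta\in(0,1)$. The following holds for all sufficiently large $d$, all $k\ge2$, and all positive weights. Let $P=\sum_{c=1}^k\pi_cN(\mu_c,I_d)$, let $C$ minimize (8), and let $\min_{c\ne c'}\|\mu_c-\mu_{c'}\|\to\infty$.*

*(a) If $\pi_{\min}/\pi_{\max}\ge(1+\delta)K_\alpha/\sqrt d$, then $\max_c\mathrm{dist}(\mu_c,C)\to0$.*

*(b) If $\pi_{\min}/\pi_{\max}\le(1-\delta)K_\alpha/\sqrt d$, then $\max_c\mathrm{dist}(\mu_c,C)\to\infty$.*

*Remark* 6. Untrimmed $k$-means can also split a heavy cluster at the expense of a light one, but enough separation prevents this (cf. [12]). Under trimming, the cost of abandoning a light component does not grow with its distance.

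# 4 Example Application

Take $d=100$ and $\alpha=0.9$, as in [1]. Then $K_\alpha\approx0.95$, so the asymptotic threshold of Theorem 4 is about $0.095$. This supports heavy trimming when subpopulations are well separated and have comparable sizes. It also indicates that trimmed $k$-means misses a subpopulation if the smallest is less than about a tenth of the largest, however distinct their signals are.

For TCLUST, $t_\alpha\approx82.4$ and $\nu(t_\alpha)\approx0.77$, and the bound in (7) is below $10^{-16}$. These figures concern the population criteria; we have not reanalyzed the images.

# 5 Conclusions

No amount of trimming makes TCLUST split a Gaussian. For well-separated GMMs, its solution is unique, and components disappear in order of prominence at the explicit levels (5). One fit with a generous $k$ identifies the survivors. Trimmed $k$-means tolerates an imbalance only of order $\sqrt d$.

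Our results concern global optima, and do not show that a particular algorithm finds them. The separation condition is explicit in Theorem 1, but is obtained by compactness in Theorem 2. Uniqueness for untrimmed mixtures, or under a binding eigenvalue constraint, is not addressed.

# Appendix

## A Sharp Inequality

A *cap* is a function $q(x)=H-\frac12(x-m)^TS^{-1}(x-m)$ with $S$ positive definite. Its *height* is $H\in\mathbb R$, and its *mass* is $I(q)=\int e^q\,dx=e^H\det(2\pi S)^{1/2}$. The volume formula for ellipsoids gives

$$\mathrm{vol}\{q>s\}=I(q)\,\frac{e^{-H}(H-s)_+^a}{\Gamma(a+1)}.\tag{9}$$

For a finite, possibly empty, list $Q=(q_j)$ of caps with heights $H_j$, define

$$M=\max(0,\max_jq_j),\qquad A_s=\{M>s\},\qquad J(Q)=\int Mf\,dx-\eta\sum_jI(q_j).$$

We consider two cases.

**Case I.** The function $f\ge0$ satisfies (3), with $t$, $p$, and the $E_c$ as in Theorem 1, but need not integrate to one. Put $\eta=p\beta(t)$, $\nu=\nu(t)$, and $H^*=t/(2\nu)$. Let $Q^*$ consist of the caps $q_c^*=(t-\delta_c)/(2\nu)$, and let

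$$\kappa(s)=p(2\pi)^{-a}e^{-\nu(H^*-s)_+}.$$

**Case II.** Here $f=\pi_c\phi_d(\cdot;\mu_c,V_c)$ has prominence $p$, and $\eta\ge p\beta(0)$. Let $Q^*$ be empty, and let $\kappa\equiv p(2\pi)^{-a}$.

In both cases, $M^*$ and $A_s^*$ refer to $Q^*$, and

$$G(H)=\frac1{\Gamma(a+1)}\int_0^\infty\kappa(s)(H-s)_+^a\,ds,\qquad N(H)=e^{-H}G(H).$$

**Lemma 1.** *In both cases, $N\le\eta$ and*

$$\begin{aligned}J(Q^*)-J(Q)={}&\int_0^\infty\!\!\int_{A_s\triangle A_s^*}|f-\kappa(s)|\,dx\,ds\\&+\int_0^\infty\kappa(s)\Big[\sum_j\mathrm{vol}\{q_j>s\}-\mathrm{vol}\,A_s\Big]ds\\&+\sum_j[\eta-N(H_j)]\,I(q_j).\end{aligned}\tag{10}$$

*All three terms are nonnegative, and $Q^*$ is the only maximizer of $J$.*

*Proof.* In Case II, $N(H)=p(2\pi)^{-a}e^{-H}H_+^{a+1}/\Gamma(a+2)$. Its maximum, at $H=a+1$, is $p\beta(0)\le\eta$.

In Case I, $G$ is proportional to the convolution of the log-concave functions $\kappa(s)\mathbb 1\{s\ge0\}$ and $s_+^a$. Convolution preserves log-concavity [10], so $G$ and $N$ are log-concave. Also, $G$ is continuously differentiable, since $\kappa$ is bounded and $s^{a-1}$ is locally integrable. Substituting $u=H^*-s$ and using $\nu H^*=t/2$, we obtain

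$$G(H^*)=p(2\pi)^{-a}\nu^{-a-1}F_{d+2}(t),\qquad G'(H^*)=p(2\pi)^{-a}\nu^{-a}F_d(t).$$

These are equal, by the definition of $\nu$. Thus $N'(H^*)=0$ and $N(H^*)=p\beta(t)=\eta$. Log-concavity now gives $N\le\eta$.

In Case I, we have $f=\kappa(q_c^*)$ on $E_c$ and $f\le\kappa(0)$ elsewhere. So in both cases, for every $s>0$, we have $f>\kappa(s)$ on $A_s^*$ and $f<\kappa(s)$ almost everywhere off $A_s^*$. Consequently,

$$\int_{A_s}f=\int_{A_s^*}[f-\kappa(s)]-\int_{A_s\triangle A_s^*}|f-\kappa(s)|+\kappa(s)\,\mathrm{vol}\,A_s.$$

Integrate over $s>0$. The left side becomes $\int Mf$, and (9) gives

$$\int_0^\infty\kappa(s)\,\mathrm{vol}\{q_j>s\}\,ds=N(H_j)I(q_j).$$

Hence $J(Q)$ equals a constant minus the right side of (10). That side vanishes at $Q^*$, which proves (10).

Suppose that all three terms vanish. The third forces $H_j>0$ for all $j$, since $N=0$ on $(-\infty,0]$. The first forces $M=M^*$ almost everywhere, and so everywhere. The second forces the open ellipsoids $\{q_j>0\}$ to be disjoint. They are therefore the connected components of $\{M^*>0\}$, and each $q_j$ agrees with $M^*$ on its component. Hence $Q=Q^*$. $\square$

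**Lemma 2.** *The function $\beta$ decreases strictly to zero on $[0,\infty)$.*

*Proof.* The standard Gaussian density falls under Case I for every $t>0$. If $\beta(t)=\beta(t')$, then the two corresponding caps maximize the same $J$, so $t=t'$. Thus $\beta$ is injective on $(0,\infty)$. It is also continuous and positive, and it tends to zero at infinity. $\square$

*Proof of Theorem 1.* Put $\eta=p\beta(t)$ and $\tau^*=\log(\eta/h)$. To each $\theta$, associate the list $Q_\theta$ of caps

$$q_j=\log[w_j\phi_d(\cdot;m_j,S_j)]-\tau^*,\qquad\text{for which}\quad\sum_jI(q_j)=h/\eta.\tag{11}$$

Taking $\tau=\tau^*$ in (2) gives $L(\theta;P)\le h\tau^*+h+J(Q_\theta)$. For the claimed maximizer, substitution gives $Q_\theta=Q^*$. In that case the bound is an equality, because $P(M^*>0)=h$. Lemma 1 completes the proof. $\square$

## Existence of Maximizers

Write $\sigma(\theta)$ for the smallest eigenvalue among the $S_j$. We shall use the following standard fact. If finite convex functions on $\mathbb R$ converge pointwise to a coercive function, then their minima converge, and their minimizers are bounded and accumulate only at minimizers of the limit. The function of $\tau$ in (2) is convex and coercive, since $0<h<1$.

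**Lemma 3.** *(a) If $\theta$ maximizes $L(\cdot;P)$ over $\Theta_{k,\rho}$ and $\tau$ is a cutoff, then $w_j\ge e^\tau[2\pi\sigma(\theta)]^a$ for every $j$.*

*(b) Let $P_n\to P$ weakly, and suppose that, for some $r>0$, every ball of radius $r$ has $P_n$-measure at most $h/(2k)$ for all $n$. Let $\theta_n\in\Theta_{k,\rho}$ have $L(\theta_n;P_n)$ bounded below. Then $\sigma(\theta_n)$ stays in a compact subset of $(0,\infty)$. Along a subsequence, each cluster either converges to a cluster or vanishes, meaning that $w_j\to0$ or $\|m_j\|\to\infty$. The limit clusters have total weight $\omega\in(0,1]$, and their normalization $\bar\theta\in\Theta_{k,\rho}$ satisfies*

$$\limsup_nL(\theta_n;P_n)\le L(\bar\theta;P)+h\log\omega.$$

*In particular, a maximizer exists under any distribution satisfying the ball condition.*

*Proof.* (a) Otherwise, $\log[w_j\phi_d(\cdot;m_j,S_j)]<\tau$ everywhere. Deleting this cluster and renormalizing strictly increases $D_\theta$ on $\{D_\theta\ge\tau\}$, and hence increases $L$.

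(b) At least $h/2$ of the retained mass lies at distance at least $r$ from all the centers. With $\sigma=\sigma(\theta_n)$, this gives

$$L(\theta_n;P_n)\le-ha\log(2\pi\sigma)-\frac{hr^2}{4\rho\sigma}.$$

The bounds on $\sigma$ and the subsequence follow.

For fixed $\tau$, the functions $(D_{\theta_n}-\tau)_+$ converge boundedly and locally uniformly. Their limit is $(D_{\bar\theta}+\log\omega-\tau)_+$, or zero if all clusters vanish. By tightness, the integrals in (2) converge. A zero limit would give $\limsup L\le h\tau$ for all $\tau$, which is impossible. Minimizing over $\tau$ now gives the inequality. For existence, apply it with $P_n=P$ to a maximizing sequence. $\square$

## Proof of Theorem 2

Take any $\varepsilon_n\to0$, any $\varepsilon_n$-separated $P_n$ with densities $f_n$, and any $k_n\ge k_\alpha$. Maximizers $\theta_n$ exist by Lemma 3, because $f_n$ is bounded. It suffices to show that $\theta_n$ eventually has $k_\alpha$ clusters, satisfies (6), and is eventually unique. We suppress the dependence of $\mu_c$ on $n$, and take limits associated with component $c$ in coordinates centered at $\mu_c$.

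Let $\eta$ solve (4), and put $\tau^*=\log(\eta/h)$. Let $J_c$ be the functional $J$ with this $\eta$ and with $f=\pi_c\phi_d(\cdot;\mu_c,V_c)$. By Lemma 1, its maximizer $Q_c^*$ is the single cap $q_c^*=(t_c-\delta_c)/[2\nu(t_c)]$ if $c$ survives, and is empty otherwise.

**Step 1: Reduction to single components.** Let $\theta_n^*$ consist of the clusters $(\pi_cF_d(t_c)/h,\mu_c,\nu(t_c)V_c)$ of the survivors. It is feasible, and its caps (11) are the $q_c^*$. For $\theta_n^*$, the function of $\tau$ in (2) converges pointwise to

$$\Lambda(\tau)=h\tau+\sum_{c\text{ survives}}\pi_c\int(q_c^*+\tau^*-\tau)_+\,\phi_d(x;\mu_c,V_c)\,dx.$$

By (4), $\Lambda'(\tau^*)=0$, and $\Lambda'$ is strictly increasing near $\tau^*$. Thus $\Lambda$ is coercive with unique minimizer $\tau^*$, and

$$L(\theta_n;P_n)\ge\Lambda(\tau^*)-o(1)=h\tau^*+h+\sum_cJ_c(Q_c^*)-o(1).\tag{12}$$

Now form the caps (11) of $\theta_n$, and write $\sigma_n=\sigma(\theta_n)$. Their heights are at most $-\tau^*-a\log(2\pi\sigma_n)$. Each set $\{q_j>0\}$ therefore lies in a ball about $m_j$ of radius $R_n$, where

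$$R_n^2=2\rho\sigma_n\,[-\tau^*-a\log(2\pi\sigma_n)]_+.$$

This quantity is bounded, and it tends to zero if $\sigma_n\to0$.

Assign each cap to a mean nearest to its center. This gives lists $Q_{nc}$ with envelopes $M_{nc}$. The set $\{M_{nc}>0\}$ is at distance at least $1/(2\varepsilon_n)-R_n$ from the other means. On that set, $f_n\le\pi_c\phi_d(\cdot;\mu_c,V_c)+o(1)$ uniformly. Since $\sum_c\int M_{nc}\,dx\le\sum_jI(q_j)=h/\eta$, formula (2) gives

$$L(\theta_n;P_n)\le h\tau^*+\sum_c\int M_{nc}f_n\le h\tau^*+h+\sum_cJ_c(Q_{nc})+o(1).$$

Comparing this with (12) and using Lemma 1, we get $J_c(Q_{nc})\to J_c(Q_c^*)$ for each $c$. Hence all three terms of (10) tend to zero, for each $c$.

**Step 2: The clusters cannot shrink.** Suppose that $\sigma_n\to0$ along a subsequence. Fix a survivor $c$ and consider $Q_{nc}$. Along a further subsequence, the first two integrands in (10) tend to zero for almost every $s\in(0,H^*)$. Since $\mathrm{vol}\{|f-\kappa(s)|<u\}\to0$ as $u\to0$, we have for such $s$ that

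$$\mathrm{vol}(A_s\triangle A_s^*)\to0,\qquad\sum_j\mathrm{vol}\{q_j>s\}-\mathrm{vol}\,A_s\to0.$$

Fix two such levels $s<s'$. Put $E=A_{s'}^*$, and let $\mathcal I$ index the caps for which $\{q_j>s'\}$ meets $E$. Then

$$\sum_{j\in\mathcal I}\mathrm{vol}\{q_j>s'\}\ge\mathrm{vol}\,E-o(1).$$

The sets $\{q_j>s\}$, $j\in\mathcal I$, lie within distance $2R_n\to0$ of $E$. The excess of the sum of volumes over the volume of the union cannot increase on passing to a subfamily. Thus

$$\sum_{j\in\mathcal I}\mathrm{vol}\{q_j>s\}\le\mathrm{vol}\,E+o(1).$$

Subtracting gives $\sum_{j\in\mathcal I}\mathrm{vol}\{s<q_j\le s'\}\to0$.

On the other hand, for each $u>0$ there is a constant $B_u$ such that every cap satisfies

$$\mathrm{vol}\{q>s'\}\le B_u\,\mathrm{vol}\{s<q\le s'\}+uI(q).$$

Indeed, by (9), the last term suffices for large $H$. For bounded $H>s'$, the ratio $[(H-s)/(H-s')]^a$ stays away from one. Summing over $\mathcal I$ gives $\mathrm{vol}\,E\le uh/\eta$ for every $u>0$, which is a contradiction. Hence $\liminf\sigma_n>0$.

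**Step 3: Convergence and the number of clusters.** Caps of nonpositive height have total mass tending to zero, by the third term of (10). By Step 2, caps of positive height have masses bounded away from zero, so their number is bounded. Their heights are bounded, and their matrices lie in a compact set of positive definite matrices.

Pass to a subsequence along which the heights and matrices of the positive-height caps in $Q_{nc}$ converge, and each center either converges or escapes to infinity. Let $Q$ be the list of limits of the convergent caps. Then $\lim J_c(Q_{nc})$ equals $J_c(Q)$ minus $\eta$ times the escaping mass. By Lemma 1, no cap escapes and $Q=Q_c^*$.

This applies within every subsequence. So $\theta_n$ has $k_\alpha$ clusters satisfying (6), and the remaining weights sum to $o(1)$. The function of $\tau$ in (2) then converges to $\Lambda$, so the cutoffs satisfy $\tau_n\to\tau^*$. By Lemma 3(a) and Step 2, all weights are bounded away from zero. Thus there are no remaining clusters for large $n$.

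**Step 4: Uniqueness.** From now on, $c$ ranges over the survivors. Put

$$q_{nc}=\log[w_c\phi_d(\cdot;m_c,S_c)]-\tau_n,\qquad\eta_n=he^{\tau_n}.$$

These determine $\theta_n$, and they converge to $q_c^*$ and $\eta$.

For large $n$, the ellipsoids $E_{nc}=\{q_{nc}>0\}$ are disjoint and have total probability $h$, and the eigenvalue constraint is slack. With these sets fixed, $\sum_c\int_{E_{nc}}\log[w_c\phi_d(\cdot;m_c,S_c)]\,dP_n$ is a lower bound for $L$ that is attained at $\theta_n$. It is therefore stationary at $\theta_n$. So $w_c=P_n(E_{nc})/h$, and $m_c$ and $S_c$ are the conditional mean and covariance matrix on $E_{nc}$.

Let $\mathcal P$ be the space of polynomials of degree at most two. We have shown that $((q_{nc})_c,\eta_n)$ solves the square system

$$\int_{q_c>0}uf_n-\eta'\!\int ue^{q_c}=0\quad(u\in\mathcal P,\text{ all }c),\qquad\sum_c\int_{q_c>0}f_n-h=0,\tag{13}$$

in the unknowns $q_c\in\mathcal P$ and $\eta'$. Write it as $\Psi_n=0$. Let $\Psi$ be the same map with $f_n$ replaced by $\pi_c\phi_d(\cdot;\mu_c,V_c)$ in the integrals involving $q_c$.

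For $q_c$ near $q_c^*$, the boundary of $\{q_c>0\}$ is a graph in polar coordinates that depends smoothly on $q_c$. The centered densities are continuous and converge locally uniformly. Hence $\Psi_n\to\Psi$ in $C^1$ near $((q_c^*)_c,\eta)$. We claim that the Jacobian $T$ of $\Psi$ at this point is invertible.

The first equations of $\Psi$ are the gradients of the $J_c$ on single caps. Fix $u\in\mathcal P\setminus\{0\}$ and a closed ball $B\subset\{0<q_c^*<H^*\}$. On $B$ we have $f=\kappa(q_c^*)$, and on $(0,H^*)$ we have $\kappa'\ge\nu\kappa(0)$. For small $|y|$, the first term of (10) therefore gives

$$J_c(q_c^*)-J_c(q_c^*+yu)\ge\tfrac12\nu\kappa(0)\,y^2\int_Bu^2.$$

So each Hessian is negative definite.

By the implicit function theorem, the first equations have a locally unique $C^1$ solution $q_c(\eta')$. By Lemmas 1 and 2, it is the optimal cap with parameter $t_c(\eta')$. Hence $t_c(\cdot)$ is $C^1$ near $\eta$. Differentiating $p_c\beta(t_c(\eta'))=\eta'$ shows that $t_c'(\eta)\ne0$, and so $t_c'(\eta)<0$. The Schur complement of the Hessian blocks in $T$ is the derivative of the last equation along this solution, namely

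$$\sum_c\pi_cF_d'(t_c)\,t_c'(\eta)<0.$$

This proves the claim.

On a fixed small convex neighborhood, and for large $n$, we have $\|D\Psi_n-T\|\le1/(2\|T^{-1}\|)$. Thus $\Psi_n$ is injective there. Any two sequences of maximizers eventually give solutions of (13) in this neighborhood, and so they eventually coincide. $\square$

## Proof of Theorem 3

Let $\theta_0$ be the population maximizer. Since $P$ has a bounded density and $P_n\to P$ in the Prokhorov metric, the ball condition of Lemma 3 holds with a fixed $r$ for large $n$. Maximizers $\theta_n$ therefore exist, and

$$L(\theta_n;P_n)\ge L(\theta_0;P_n)\to L(\theta_0;P).$$

Apply Lemma 3(b) within any subsequence. Optimality and uniqueness of $\theta_0$ force $\omega=1$ and $\bar\theta=\theta_0$. So $k_\alpha$ clusters converge to those of $\theta_0$, and the other weights tend to zero. The cutoffs are bounded, because the convex functions in (2) converge to a coercive limit. Lemma 3(a) then excludes the other clusters for large $n$.

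For (a), the multiparameter ergodic theorem [13, Ch. 6] states that cube averages of a bounded function of the field converge almost surely to its mean. Apply it to a countable convergence-determining class.

The main assertion also implies that the number of clusters is $k_\alpha$ throughout a closed Prokhorov ball about $P$, of radius $2\delta$ say. Replacing a fraction $\delta$ of the data moves the empirical distribution by at most $\delta$, which gives (b). By Sanov's theorem [14, Thm. 6.2.10], the empirical distribution of independent data leaves a given weak neighborhood of $P$ with exponentially small probability. This gives (c). $\square$

## Proof of Theorem 4

Let $Z\sim N(0,I_d)$, $t=t_\alpha$, $b=2/\pi$, and $\psi(s)=\mathbb E(s-\|Z\|^2)_+$. Here $o(1)$ refers to $d\to\infty$, uniformly in $k$ and the weights. By the central limit theorem and uniform integrability,

$$\psi(t)=\sqrt{2d}\,[\zeta h+\phi_1(\zeta;0,1)]\,(1+o(1))=\frac{bh\sqrt d}{K_\alpha}\,(1+o(1)).\tag{14}$$

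Placing the centers at the means and retaining the central ball of each component shows that

$$\min_CW\le W_0:=ht-\psi(t)=\max_s[hs-\psi(s)].$$

**The gain from extra centers.** For $j$ points $x_i$, put $U=\mathbb E(t-\min_i\|Z-x_i\|^2)_+$. If $j=1$, then $U\le\psi(t)$, with equality only at $x_1=0$, by the stochastic ordering of noncentral $\chi^2$ laws. We claim that, uniformly over $j\ge2$ and the points,

$$U\le\psi(t)+(j-1)\,bh\,(1+o(1)).\tag{15}$$

The optimal two-point quantizer of $N(0,1)$ has mean squared error $1-b$ [15]. So any event $A$ of probability $u$ satisfies $(\mathbb E[Z_1;A])^2\le bu(1-u)$. Taking $A=\{b+2rZ_1-r^2>0\}$ for $r\ge0$, we get

$$\mathbb E(b+2rZ_1-r^2)_+\le bu+(\mathbb E[Z_1;A])^2/u\le b.$$

Next, we have the pointwise bound

$$\max_i(t-\|Z-x_i\|^2)_+\le(t-b-\|Z\|^2)_++\sum_i\big(b+2x_i^TZ-\|x_i\|^2\big)_+\mathbb 1\{\|Z-x_i\|^2<t\}.$$

In the $i$th summand, rotate $x_i$ onto the first axis and bound the indicator by $\mathbb 1\{Z_2^2+\dots+Z_d^2<t\}$. Since $\psi'=F_d$, taking expectations gives

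$$U\le\psi(t)-bF_d(t-b)+jbF_{d-1}(t).$$

Both distribution function values tend to $h$, which proves (15).

**Passage to large separation.** Along a subsequence, each center either has a convergent offset from one mean or escapes from all of them. Let $j_c$ centers be attached to $\mu_c$, and let $U_c$ be the value of $U$ at their limiting offsets, with $U_c=0$ if $j_c=0$. By (8) and bounded convergence,

$$\liminf W\ge ht-\sum_c\pi_cU_c.\tag{16}$$

(a) Suppose that $\ell\ge1$ components have $j_c=0$. Then $\sum_c(j_c-1)_+\le\ell$, and (14)–(16) give

$$\liminf W\ge W_0+\ell\,[\pi_{\min}\psi(t)-\pi_{\max}bh(1+o(1))]>W_0.$$

This is impossible, so every $j_c$ equals one. By (16) and the equality case for $j=1$, all the offsets tend to zero.

(b) Here $\pi_{\min}=o(1)$. Put $h'=h/(1-\pi_{\min})$ and $t'=F_d^{-1}(h')$. Discard a lightest component, and retain the central ball of squared radius $t'$ from each of the others. With centers at their $k-1$ means, the cost is at most

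$$(1-\pi_{\min})[h't'-\psi(t')]\le W_0+\pi_{\min}\psi(t').$$

Now replace the center of a heaviest component by the centroids of the two halves of its ball. Since $\mathbb E[|Z_1|;\|Z\|^2<t']=\sqrt b\,F_{d+1}(t')$, this lowers the bound by

$$\pi_{\max}\,bF_{d+1}(t')^2/h'=\pi_{\max}\,bh\,(1+o(1)).$$

As $\psi(t')=\psi(t)(1+o(1))$, it follows from (14) that $\min_CW$ lies below $W_0$ by a positive amount that does not depend on the separation.

If $\max_c\mathrm{dist}(\mu_c,C)$ stayed bounded along a subsequence, then every $j_c$ would equal one, and (16) would give $\liminf W\ge W_0$. This contradiction proves (b). $\square$
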